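# Best rate exponents for drift estimators that are ratios of quadratic forms in the fractional Ornstein–Uhlenbeck process with unknown Hurst index $H\in(0,\frac12]$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fractional Ornstein–Uhlenbeck process with drift $\theta$ and Hurst index $H\le\frac12$ is observed at non-random times in $[0,T]$. We study estimators of $\theta$ that are ratios of two quadratic forms with non-random coefficients. Suppose that one such ratio must serve two values of $H$. With real coefficients, the best exponent $\gamma$ in an error bound $T^{-\gamma}$, uniform over $-e^L\le\theta\le-e^{-L}$, is of order $L^{-2}$ for large $L$. With complex coefficients, and the error measured by its modulus, no exponent above $\frac13$ holds at almost every $\theta<0$. We construct a complex ratio that does not involve $H$ and attains every exponent below $\frac13$ for all $\theta<0$. It uses about $n^m$ observations with step $1/n$, for any $m>1$, and is strongly consistent for every real $\theta$.

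## 1. Introduction

Let $B^H$ be a fractional Brownian motion with continuous paths and Hurst index $H\in(0,\frac12]$, normalized by $\mathbf E(B^H_t-B^H_s)^2=|t-s|^{2H}$. The Langevin equation
$$X_t=x_0+\theta\int_0^tX_s\,ds+B^H_t,\qquad t\ge0,\tag{1}$$
defines the fractional Ornstein–Uhlenbeck process [3],
$$X_t=x_0e^{\theta t}+\theta\int_0^te^{\theta(t-s)}B^H_s\,ds+B^H_t.\tag{2}$$
Its law is denoted by $\mathbf P_{\theta,H}$. We ask how accurately $\theta$ can be estimated by a ratio of two quadratic forms in $X$ whose coefficients do not involve $H$.

For known $H$, the maximum likelihood estimator is a ratio of quadratic functionals, with singular kernels that depend on $H$. It was studied by Kleptsyna and Le Breton [9] and by Tudor and Viens [17]. For $\theta<0$ its error is of order $T^{-1/2}$; see [2, 4]. The moment estimator of Hu and Nualart [6], extended to all $H$ in [7], also uses the value of $H$. When $H$ is unknown and $\theta<0$, the rate $T^{-1/2}$ can be reached by fitting all parameters jointly [5, 15]. Those procedures solve nonlinear equations and are not ratios of quadratic forms. A recent survey is [1].

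To avoid singular kernels, Kubilius, Mishura, Ralchenko and Seleznjev [10] kept the form of the Brownian maximum likelihood estimator:
$$\widehat\theta_n(m)=\frac{\sum_{k=0}^{N-1}X_{k/n}\,(X_{(k+1)/n}-X_{k/n})}{\frac1n\sum_{k=0}^{N-1}X_{k/n}^2},\qquad N=\lfloor n^m\rfloor,\quad m>1.\tag{3}$$
This ratio does not involve $H$. For $H<\frac12$ they proved strong consistency when $\theta>0$, and stated consistency when $\theta<0$ and $m>\frac1{2H}$. Kukush, Mishura and Ralchenko [11] later noted that the estimator seems to fail for $\theta<0$. It does fail: it tends to $-\infty$ for every $m>1$. We record this elementary fact in Proposition 6.3. Our subject is how much can be saved by changing the coefficients in (3).

A *quadratic ratio* is a sequence $\widehat\theta_n=G_n/Q_n$, where $G_n$ and $Q_n$ are polynomials of degree at most two in finitely many values $X_t$, $t\in[0,T_n]$, and $T_n\to\infty$. The observation times and the coefficients are non-random and otherwise arbitrary. The ratio is called *real* or *complex* according to its coefficients. Its error is the modulus $|\widehat\theta_n-\theta|$, taken to be infinite if $Q_n=0$. We say that it *has exponent $\gamma$ at $(\theta,H)$* if
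$$\mathbf P_{\theta,H}\{|\widehat\theta_n-\theta|>T_n^{-\gamma}\}\to0.\tag{4}$$

Fix any two indices $0<H_1<H_2\le\frac12$. We prove the following.

- **Complex ratios.** No ratio has an exponent $\gamma>\frac13$ at almost every $\theta<0$ for both indices. One explicit ratio, based on the observations in (3), has every exponent $\gamma<\frac13$ at all $\theta<0$ and all $H\le\frac12$. It is strongly consistent for every $\theta\in\mathbb R$.
- **Real ratios.** If (4) holds uniformly on $[-e^L,-e^{-L}]$ for both indices and $L\ge20$, then $\gamma\le60/L^2$. The exponent $1/(60L^2)$ is attained on that interval for all $H\le\frac12$ at once.

In particular, no real modification of (3) within this class has one positive exponent that holds uniformly on every compact set of negative drifts for two Hurst indices. This remains true however densely the process is sampled. We know of no earlier lower bounds specific to this class. They measure the cost of the form of the estimator, and do not apply to arbitrary estimators.

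The lower bounds combine the estimating functions for $H_1$ and $H_2$ into one holomorphic function of $\theta$. We then use the classical control of analytic continuation by harmonic measure; see [14, 16]. The constructions are instrumental-variable versions of (3). They use imaginary powers $t^{iy}$, familiar from inversion of the Laplace transform [13], and, in the real case, incomplete polynomials in the sense of Lorentz [12].

Section 2 contains moment bounds for quadratic polynomials of $X$, and Section 3 carries out the analytic continuation. Section 4 constructs weights that reduce the bias for all $H$ simultaneously. The four main theorems are in Section 5. Auxiliary computations are collected in Section 6.

## 2. Bounds for quadratic polynomials of the fractional Ornstein–Uhlenbeck process

Throughout, $K\subset(-\infty,0)$ is a compact interval containing $-1$, and $T\ge1$. Positive constants $c,C$ may depend on $K$, $x_0$ and the Hurst indices. They do not depend on $T$, the observation times or the coefficients of the polynomials.

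We write $\|V\|_p=(\mathbf E|V|^p)^{1/p}$. If $V$ is a polynomial of degree at most two in jointly Gaussian variables, hypercontractivity [8, Chapter 5] gives
$$\|V\|_p\le(p-1)\|V\|_2,\qquad p\ge2.\tag{5}$$
The complex case follows from the real one by applying Minkowski's inequality to $(\operatorname{Re}V)^2+(\operatorname{Im}V)^2$.

For $\theta<0$ we have
$$X_t=U_t+e^{\theta t}(x_0-U_0),\tag{6}$$
where $U$ is a centered stationary Gaussian process with covariance [3]
$$\rho(t)=\int_{\mathbb R}e^{i\lambda t}f_\theta(\lambda)\,d\lambda,\qquad f_\theta(\lambda)=\frac{c_H}{2\pi}\,\frac{|\lambda|^{1-2H}}{\theta^2+\lambda^2},\qquad c_H=\Gamma(2H+1)\sin\pi H.$$
Put $f=f_{-1}$ and $\|\phi\|^2=\int_{\mathbb R}|\phi|^2f\,d\lambda$. For functions of two variables we use the same symbol, with weight $f(\lambda)f(\lambda')$. Note that $cf\le f_\theta\le Cf$ for $\theta\in K$.

**Lemma 2.1.** *Let $\phi(z)=\sum_ja_je^{izt_j}$ be a finite sum with $t_j\in[0,T]$. Then*

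*(i) $|\phi(i|\theta|)|\le C\|\phi\|$ for $\theta\in K$;*

*(ii) $|\phi(\lambda)|^2f(\lambda)\le CT\|\phi\|^2$ for $\lambda\in\mathbb R$.*

*Proof.* (i) We have $\phi(i|\theta|)=\pi^{-1}\int\phi(\lambda)\,|\theta|(\theta^2+\lambda^2)^{-1}d\lambda$. The integral of $(\theta^2+\lambda^2)^{-2}/f(\lambda)$ is bounded for $\theta\in K$, so the Cauchy–Schwarz inequality applies.

(ii) Fix a Schwartz function $\psi$ with $\int\psi(v)e^{-ivt}dv=1$ for $t\in[0,1]$. Then $\phi(\lambda)=\int\phi(\lambda-v/T)\psi(v)\,dv$, and hence
$$|\phi(\lambda)|^2f(\lambda)\le T\|\phi\|^2\int|\psi(v)|^2\frac{f(\lambda)}{f(\lambda-v/T)}\,dv.$$
The quotient is at most $2(1+v^2)\bigl(1+|v|^{1-2H}|T\lambda-v|^{2H-1}\bigr)$. Since $-1<2H-1\le0$, the integral is bounded uniformly in $T\lambda$. ∎

Let $Q$ be a polynomial of degree at most two in the values $X_{t_j}$, $t_j\in[0,T]$. In the variables $\xi_j=X_{t_j}-x_0e^{-t_j}$, write
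$$Q=q_0+\sum_jl_j\xi_j+\sum_{j,k}q_{jk}\xi_j\xi_k,\qquad q_{jk}=q_{kj}.$$
With $e_j(z)=e^{izt_j}-e^{-t_j}$, define
$$\Lambda(z)=\sum_jl_je_j(z),\qquad A(z,z')=\sum_{j,k}q_{jk}e_j(z)e_k(z'),\qquad q(\lambda)=\frac{A(\lambda,-\lambda)}\pi.$$
We call $q$ the *symbol* of $Q$. It is bounded, it is real when $Q$ is real, and it does not depend on $H$. Set
$$\sigma(Q)=\bigl(\|\Lambda\|^2+\|A\|^2\bigr)^{1/2},\qquad \mu_Q(z)=q_0+c_H\int_0^\infty\frac{q(\lambda)\lambda^{1-2H}}{z^2+\lambda^2}\,d\lambda.$$
Then $\sigma$ is a seminorm. The function $\mu_Q$ is linear in $Q$, even in $z$, and holomorphic off the imaginary axis.

**Lemma 2.2.** *For $\theta\in K$, under $\mathbf P_{\theta,H}$,*

*(i) $c\,\sigma(Q)\le\|Q-\mathbf EQ\|_2\le C\sigma(Q)$;*

*(ii) $|\mathbf EQ-\mu_Q(\theta)|\le C\sigma(Q)$;*

*(iii) $\int_0^\infty|q|^2f^2\,d\lambda\le CT\sigma(Q)^2$.*

*Proof.* Put $\zeta=i|\theta|$ and $\Pi\phi=\phi-\phi(\zeta)$. By (6),
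$$\mathbf E\xi_j=x_0e_j(\zeta),\qquad \operatorname{Cov}(\xi_j,\xi_k)=\int\Pi e_j(\lambda)\,\Pi e_k(-\lambda)\,f_\theta(\lambda)\,d\lambda.$$

(i) Isserlis' formula gives
$$\|Q-\mathbf EQ\|_2^2=\bigl\|\Pi\bigl(\Lambda+2x_0A(\cdot,\zeta)\bigr)\bigr\|_\theta^2+2\|(\Pi\otimes\Pi)A\|_\theta^2,$$
where the subscript means that $f_\theta$ replaces $f$. Every $\phi$ in the span of the $e_j$ vanishes at $i$, so $\phi=\Pi\phi-(\Pi\phi)(i)$. By Lemma 2.1(i), $\Pi$ is therefore bounded above and below on this span. The same follows for $\Pi\otimes\Pi$. That lemma also gives $\|A(\cdot,\zeta)\|\le C\|A\|$, which proves (i).

(ii) We have
$$\mathbf EQ=q_0+x_0\Lambda(\zeta)+x_0^2A(\zeta,\zeta)+\int\bigl[A(\lambda,-\lambda)-A(\zeta,-\lambda)-A(\lambda,\zeta)+A(\zeta,\zeta)\bigr]f_\theta(\lambda)\,d\lambda.$$
The constant $q_0$ and the first term of the integral add up to $\mu_Q(\theta)$. Each other term is $O(\sigma(Q))$, by Lemma 2.1(i) and the integrability of $f$.

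(iii) Lemma 2.1(ii), applied in the second variable, gives
$$|A(\lambda,-\lambda)|^2f(\lambda)\le CT\int|A(\lambda,\lambda')|^2f(\lambda')\,d\lambda'.$$
Multiply by $f(\lambda)$ and integrate. ∎

Next we turn an error bound in probability into a deterministic inequality.

**Lemma 2.3.** *Let $G,Q$ be two such polynomials, and put $\alpha=\mu_G$, $\beta=\mu_Q$. Suppose that $\theta\in K$ and*
$$\mathbf P_{\theta,H}\{|G/Q-\theta|>\varepsilon\}\le1/400.\tag{7}$$
*Then $|\beta(\theta)|+\sigma(Q)>0$ and*
$$|\alpha(\theta)-\theta\beta(\theta)|+\sigma(G-\theta Q)\le C\varepsilon\bigl(|\beta(\theta)|+\sigma(Q)\bigr).\tag{8}$$
*If (7) holds at two points $\theta',\theta''\in K$, then*
$$|\theta'-\theta''|\,\sigma(Q)\le C\varepsilon\bigl(|\beta(\theta')|+|\beta(\theta'')|+\sigma(Q)\bigr).\tag{9}$$

*Proof.* By (7), $Q$ is not almost surely zero. Lemma 2.2 then gives the first assertion.

Put $V=G-\theta Q$. By (5) and the Paley–Zygmund inequality, $|V|^2\ge\|V\|_2^2/10$ with probability at least $0.9^2/81=1/100$. By (7) and Chebyshev's inequality, $|V|\le\varepsilon|Q|\le20\varepsilon\|Q\|_2$ with probability at least $1-1/200$. These two events intersect, so $\|V\|_2\le64\varepsilon\|Q\|_2$. Applying Lemma 2.2 to both sides gives (8).

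Finally, (9) follows from (8), because $(\theta''-\theta')Q=(G-\theta'Q)-(G-\theta''Q)$. ∎

## 3. Bounds for the continuation of the estimating function

Fix $0<H_1<H_2\le\frac12$ and polynomials $G,Q$ with symbols $g,q$. A subscript $\nu\in\{1,2\}$ means that $H=H_\nu$. Define
$$F_\nu(z)=\alpha_\nu(z)-z\beta_\nu(z).$$
By (8), an accurate ratio makes $F_\nu$ small on the negative half-line. Since $\alpha_\nu$ and $\beta_\nu$ are even,
$$F_\nu(-x)-F_\nu(x)=2x\beta_\nu(x),\qquad x>0.\tag{10}$$
Thus $F_\nu$ cannot also be small, relative to $\beta_\nu$, on the positive half-line.

In general $F_\nu$ jumps across the imaginary axis. The jumps for the two indices come from the same symbols, so they can be cancelled on either half of that axis. Using principal powers, put
$$\Phi_\pm(z)=\sum_{\nu=1}^2(-1)^\nu c_{H_\nu}^{-1}(\mp iz)^{2H_\nu}F_\nu(z).$$
In particular,
$$\Phi_\pm(x)=\sum_{\nu=1}^2(-1)^\nu c_{H_\nu}^{-1}e^{\mp i\pi H_\nu}x^{2H_\nu}F_\nu(x),\qquad x>0.\tag{11}$$

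**Lemma 3.1.** *Suppose that there are points $\theta_1,\theta_2\in K$ with*
$$T^{1/2}\bigl(\sigma_\nu(G)+\sigma_\nu(Q)\bigr)+|\alpha_\nu(\theta_\nu)|+|\beta_\nu(\theta_\nu)|\le M,\qquad\nu=1,2.$$

*(i) We have $|\beta_\nu|\le CM$ on $K$.*

*(ii) The function $\Phi_\pm$ extends holomorphically to the complement of the ray $\mp i[0,\infty)$. On each compact subset of this complement, $|\Phi_\pm|\le CM$, with $C$ depending also on the subset.*

*Proof.* Choose $a$ so that $K$ and the compact subset lie in the annulus $1/a<|z|<a$. Put $I=[1/(2a),2a]$. Lemma 2.2(iii) and the Cauchy–Schwarz inequality give
$$\int_0^\infty\frac{(|g|+|q|)\lambda^{1-2H_\nu}}{(1+\lambda^2)^2}\,d\lambda\le CM,\qquad\text{and hence}\qquad\int_I(|g|+|q|)\,d\lambda\le CM.$$
For $z$ in the annulus and positive $\lambda\notin I$,
$$\Bigl|\frac1{z^2+\lambda^2}-\frac1{\theta_\nu^2+\lambda^2}\Bigr|\le\frac C{(1+\lambda^2)^2}.$$
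Comparing $\beta_\nu(z)$ with $\beta_\nu(\theta_\nu)$, we see that
$$\beta_\nu(z)-c_{H_\nu}\int_I\frac{q(\lambda)\lambda^{1-2H_\nu}}{z^2+\lambda^2}\,d\lambda$$
extends holomorphically to the annulus and is bounded there by $CM$. This proves (i). The same statement holds for $\alpha_\nu$ and $g$.

Up to a function that is holomorphic and bounded by $CM$ in the slit annulus, $\Phi_+(z)$ therefore equals
$$\int_I\bigl(g(\lambda)-zq(\lambda)\bigr)\,\lambda\,\frac{(-iz/\lambda)^{2H_2}-(-iz/\lambda)^{2H_1}}{z^2+\lambda^2}\,d\lambda.$$
The numerator of the fraction vanishes at $z=i\lambda$, and the point $z=-i\lambda$ lies on the excluded ray. So the fraction is holomorphic in $z$ off the ray. It is bounded on compact sets, uniformly in $\lambda\in I$. This proves (ii) for $\Phi_+$. The argument for $\Phi_-$ is symmetric. ∎

## 4. How to reduce the bias without knowing the Hurst index

In this section $m>1$, $N=\lfloor n^m\rfloor$ and $T=N/n$. Constants may also depend on $m$ and on other fixed parameters. We write $a\lesssim b$ if $a\le C(\log T)^Cb$ for large $n$.

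For $y\ge0$ and $t>0$ define
$$w_y(t)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{(z-iy)^2/2}\,\frac{t^{z-1}}{\Gamma(z)}\,dv,\qquad z=a+iv.\tag{12}$$
Stirling's formula gives $|1/\Gamma(a+iv)|\le C(1+|v|)^{1/2-a}e^{\pi|v|/2}$, locally uniformly in $a\in\mathbb R$. By Cauchy's theorem, (12) does not depend on $a$. Differentiating and moving $a$ in either direction, we obtain for all fixed $d,p\ge0$
$$|w_y^{(d)}(t)|\le C(1+y)^Ce^{\pi y/2}\min(t^p,t^{-p}).\tag{13}$$

Put $W_y(\zeta)=e^{-iy\zeta-\zeta^2/2}$. A Gaussian integration gives
$$e^{d\zeta}W_y(\zeta)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{(d+iv-iy)^2/2}e^{-iv\zeta}\,dv,\qquad\zeta\in\mathbb C.\tag{14}$$
Integrating (12), with $a=1$, against $e^{-xt}$ and then integrating by parts, we get
$$\int_0^\infty w_y^{(d)}(t)e^{-xt}\,dt=x^dW_y(\log x),\qquad d=0,1.\tag{15}$$
This holds for $x>0$, and extends by analyticity and continuity to $\operatorname{Re}x\ge0$, $x\ne0$. Fourier inversion of (12) in the variable $\log t$ gives, for fixed real $p$,
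$$\int_0^\infty w_y(t)t^p\,dt=\frac{\sqrt{2\pi}\,e^{(p+iy)^2/2}}{\Gamma(-p)}=O(e^{-y^2/2}).\tag{16}$$

**Lemma 4.1.** *Let $\theta=-x\in K$, $u=\log x$ and $d\in\{0,1\}$. There are numbers $h_l$, depending only on $H$, with $h_0=-ie^{i\pi H}$, such that for each fixed integer $r\ge1$*
$$\int_0^\infty w_y^{(d)}\rho\,dt=\frac{c_H}2x^{d-2H}\sum_{l=0}^{r-1}(-1)^{dl}h_lW_y(u-i\pi l)+O(e^{-\pi ry}),$$
*uniformly in $y\ge0$ and $\theta\in K$.*

*Proof.* Insert the spectral representation of $\rho$. Apply (15) at the points $\pm i\lambda$, and (14) with $\zeta=\log\lambda\pm i\pi/2$. Since
$$\int_0^\infty\frac{\lambda^{1-2H-iv}}{x^2+\lambda^2}\,d\lambda=\frac{\pi x^{-2H-iv}}{2\sin(\pi H+i\pi v/2)},$$
Fubini's theorem gives
$$\int_0^\infty w_y^{(d)}\rho\,dt=\frac{c_Hx^{-2H}}{2\sqrt{2\pi}}\int_{\mathbb R}e^{(d+iv-iy)^2/2}e^{-ivu}\,\frac{\cosh(\pi v/2)}{\sin(\pi H+i\pi v/2)}\,dv.$$
With $\tau=e^{-\pi v}$, the last fraction is
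$$-ie^{i\pi H}\,\frac{1+\tau}{1-e^{2\pi iH}\tau}.$$
This function is bounded for $\tau\ge0$ and analytic at zero. It therefore equals $\sum_{l<r}h_l\tau^l+O(\tau^r)$ uniformly for $\tau\ge0$, where $h_l$ are its Taylor coefficients. Apply (14) with $\zeta=u-i\pi l$ to each term of the sum. The remainder contributes $O(e^{-\pi ry})$. ∎

By a *weight* we mean a finite sum $w=\sum_ja_jw_{y_j}$ with $0\le y_j\le C\log T$, or the real part of such a sum. In either case put $M_w=\sum_j|a_j|e^{\pi y_j/2}$. Define
$$\widehat\rho_j=\frac1N\sum_{k=j}^NX_{k/n}X_{(k-j)/n},\qquad Q_n(w)=\frac1n\sum_{j=1}^Nw(j/n)\,\widehat\rho_j,$$
$$G_n(w)=\frac{X_T}N\sum_{j=1}^Nw(j/n)X_{T-j/n}-Q_n(w').$$
If $Y_t=\int_0^tw(s)X_{t-s}\,ds$, then $Q_n(w)$ discretizes $T^{-1}\int_0^TY_tX_t\,dt$. After integration by parts, $G_n(w)$ discretizes $T^{-1}\int_0^TY_t\,dX_t$. So their ratio is a version of (3) in which one factor $X$ is replaced by the instrument $Y$.

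**Lemma 4.2.** *Let $w$ be a weight.*

*(i) Let $\varphi$ be smooth on $(0,\infty)$, with each derivative bounded by $C(t^p+t^{-p})$ for some $C,p$ depending on its order. Then, for $d=0,1$ and every $r>0$,*
$$\Bigl|\frac1n\sum_{j=1}^N(w^{(d)}\varphi)(j/n)-\int_0^\infty w^{(d)}\varphi\,dt\Bigr|\lesssim M_wT^{-r}.$$

*(ii) Uniformly in $\theta\in K$,*
$$\Bigl\|Q_n(w)-\int_0^\infty w\rho\,dt\Bigr\|_2+\Bigl\|G_n(w)+\int_0^\infty w'\rho\,dt\Bigr\|_2\lesssim M_wT^{-1/2}.$$

*Proof.* (i) Extend $w^{(d)}\varphi$ by zero to $t\le0$. By (13), this is a Schwartz function, and each of its seminorms is $\lesssim M_w$. For every $p$, Poisson summation bounds the error of the infinite Riemann sum by $\lesssim M_wn^{-p}$. The terms with $j>N$ contribute $\lesssim M_wT^{-p}$. It remains to use $T\le n^{m-1}$.

(ii) By Lemma 6.2(i) and (13), replacing $\widehat\rho_j$ by $\rho(j/n)$ causes an $L^2$ error $\lesssim M_wT^{-1/2}$. By Lemma 6.1, part (i) applies to $\varphi=\rho$, uniformly on $K$. The first term of $G_n(w)$ has $L^2$ norm $\lesssim M_w/T$. ∎

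**Remark 1.** Let $V_n$ be polynomials of degree at most two in jointly Gaussian variables, with $\|V_n\|_2\lesssim b_n$. Then $V_n=O(b_nT^\eta)$ almost surely for every $\eta>0$. This follows from (5) with large $p$ and the Borel–Cantelli lemma, since $T\sim n^{m-1}$.

## 5. Main results on the rates

We treat complex and real ratios in turn, starting each time with the lower bound. In the proofs of the lower bounds we omit the index $n$ and put $\varepsilon=T^{-\gamma}$. A point $\theta$ is called *good* if (7) holds there for both Hurst indices.

**Theorem 5.1.** *Let $0<H_1<H_2\le\frac12$, $x_0\in\mathbb R$ and $\gamma>\frac13$. No quadratic ratio, real or complex, has exponent $\gamma$ at both $(\theta,H_1)$ and $(\theta,H_2)$ for Lebesgue-almost every $\theta<0$.*

*Proof.* Suppose that such a ratio exists. We may assume $\gamma<\frac12$. Almost every $\theta<0$ is good for all large $n$. Fix two distinct such points $\theta',\theta''\in[-2,-1]$. For $R\ge2$ put
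$$S(R)=\max_\nu\,\sup\{|\beta_\nu(\theta)|:\ \theta\in[-R,-1/R]\text{ is good}\}.$$
All inequalities below hold for large $n$, with constants that may depend on the radii involved.

By (9) and (8),
$$\sigma_\nu(G)+\sigma_\nu(Q)\le C\varepsilon S(2),\qquad|\alpha_\nu(\theta')|\le CS(2).\tag{17}$$
The first assertion of Lemma 2.3 now shows that $S(2)>0$. Since $T^{1/2}\varepsilon\ge1$, Lemma 3.1 applies with $M=CT^{1/2}\varepsilon S(2)$. In particular,
$$S(R)\le CT^{1/2}S(2).\tag{18}$$

Choose $\omega\in(0,\frac13)$ such that $\kappa=\gamma-(1-\omega)/2>0$. We claim that for each $R\ge2$ there is $R'>R$ with
$$S(R)\le CT^{-\kappa}S(R').\tag{19}$$

Consider the domain
$$1/R'<|z|<R',\qquad-\tfrac\pi2+\delta<\arg z<\pi.$$
It is a rectangle in the coordinate $\log z$. As $R'\to\infty$, the harmonic measure of the side $\arg z=\pi$, seen from $x\in[1/R,R]$, tends uniformly to
$$\frac{\pi/2-\delta}{3\pi/2-\delta}.$$
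Fix a small $\delta>0$ and a large $R'$ so that this harmonic measure exceeds $\omega$ on $[1/R,R]$. By dominated convergence, the part of the side that is not good has length tending to zero. The Poisson kernel is bounded for $x\in[1/R,R]$, so for large $n$ the good part also has harmonic measure at least $\omega$.

On the good part, (8) and (17) give $|F_\nu|\le C\varepsilon S(R')$, and hence $|\Phi_+|\le C\varepsilon S(R')$. On the whole closed domain, Lemma 3.1 gives $|\Phi_+|\le CT^{1/2}\varepsilon S(R')$.

We now use the two-constants theorem [14, Section 4.3]. It says that a holomorphic function, continuous up to the boundary and bounded by $M_1$, is at most $M_0^\omega M_1^{1-\omega}$ in modulus at a point if it is bounded by $M_0\le M_1$ on a boundary set of harmonic measure at least $\omega$ from that point. Therefore
$$|\Phi_+(x)|\le C\varepsilon T^{(1-\omega)/2}S(R')=CT^{-\kappa}S(R'),\qquad x\in[1/R,R].$$
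The reflected domain gives the same bound for $\Phi_-(x)$.

Since $\sin\pi(H_2-H_1)\ne0$, the two equations (11) can be solved for $F_1(x)$ and $F_2(x)$. Hence $|F_\nu(x)|\le CT^{-\kappa}S(R')$. If $-x$ is good, then also $|F_\nu(-x)|\le C\varepsilon S(R')$. As $\kappa<\gamma$, identity (10) proves (19).

Apply (19) $j$ times, starting from $R=2$, where $j$ is fixed and $j\kappa>\frac12$. Then apply (18). We obtain $S(2)\le CT^{1/2-j\kappa}S(2)$, which is impossible for large $n$. ∎

To reach the bound, take $N=\lfloor n^m\rfloor$, $T=N/n$, and set
$$\widetilde\theta_n=\frac{G_n(w_y)}{Q_n(w_y)+T^{-1/3}\widehat\rho_0},\qquad y=\frac{\log T}{3\pi}.\tag{20}$$
This choice of $y$ balances the bias $e^{-\pi y}$ against the fluctuation $e^{\pi y/2}T^{-1/2}$. The extra term in the denominator is used only at $\theta=0$. The coefficients depend neither on $H$ nor on $x_0$.

**Theorem 5.2.** *Let $m>1$, $H\in(0,\frac12]$ and $x_0\in\mathbb R$. Then $\widetilde\theta_n\to\theta$ almost surely for every $\theta\in\mathbb R$. If $\theta<0$, then for every $\eta>0$*
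$$|\widetilde\theta_n-\theta|=O(T^{-1/3+\eta})\quad\text{almost surely}.$$

*Proof.* For $w=w_y$ we have $M_w=T^{1/6}$ and $e^{-\pi y}=T^{-1/3}$. It suffices to consider small $\eta$.

*(i) Let $\theta=-x<0$.* Put $b_n=\frac12c_Hh_0x^{-2H}W_y(\log x)$. Its modulus is positive and does not depend on $n$. Lemma 4.1 with $r=1$, Lemma 4.2(ii) and Remark 1 give, almost surely,
$$Q_n(w)+T^{-1/3}\widehat\rho_0=b_n+O(T^{-1/3+\eta}),\qquad G_n(w)=\theta b_n+O(T^{-1/3+\eta}).$$
The stated rate follows.

*(ii) Let $\theta>0$.* Since $B^H_t=O(1+t)$ almost surely, (2) gives
$$X_t=Ze^{\theta t}+O(1+t),\qquad Z=x_0+\theta\int_0^\infty e^{-\theta s}B^H_s\,ds.$$
The Gaussian variable $Z$ has positive variance, so $Z\ne0$ almost surely. Put
$$a_n=\frac{Z^2e^{2\theta T}}{N(1-e^{-2\theta/n})}\sim\frac{Z^2e^{2\theta T}}{2\theta T}.$$
Summing a geometric series, we find, uniformly in $0\le j\le N$,
$$\widehat\rho_j=a_ne^{-\theta j/n}+O(Te^{\theta T}),\qquad X_TX_{T-j/n}=Z^2e^{2\theta T}e^{-\theta j/n}+O(Te^{\theta T}).$$
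By Lemma 4.2(i) and (15), the denominator of (20) equals $a_n\bigl(W_y(\log\theta)+o(1)\bigr)$. The numerator equals $a_n\bigl((2\theta-\theta)W_y(\log\theta)+o(1)\bigr)$. Since $|W_y(\log\theta)|$ is a positive constant, $\widetilde\theta_n\to\theta$.

*(iii) Let $\theta=0$.* With $D_j$ as in Lemma 6.2(ii),
$$\widehat\rho_j=\widehat\rho_0-\frac12D_j-\frac1{2N}\Bigl(\sum_{k=0}^{j-1}X_{k/n}^2+\sum_{k=N-j+1}^NX_{k/n}^2\Bigr).$$
For $t=j/n$, that lemma gives
$$\bigl\|\widehat\rho_j-\widehat\rho_0+\tfrac12t^{2H}\bigr\|_2\le C\bigl(t^{2H+1/2}T^{-1/2}+tT^{2H-1}\bigr).$$
By (16), integration by parts and Lemma 4.2(i), the Riemann sums of $w^{(d)}(t)$ and $w^{(d)}(t)t^{2H}$, $d=0,1$, decay faster than any power of $T$. Also $\|\widehat\rho_0\|_2\le CT^{2H}$, and the first term of $G_n(w)$ has $L^2$ norm $\lesssim M_wT^{2H-1}$. By (13) and Remark 1,
$$|G_n(w)|+|Q_n(w)|=O\bigl(T^{-1/3+\eta}(1+T^{2H-1/2})\bigr)\quad\text{almost surely}.$$

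On the other hand, $\widehat\rho_0\ge D_j/4$ for every $j$. Take $j=\lfloor NT^{-\eta}\rfloor$. Lemma 6.2(ii) and Remark 1 show that $D_j\sim T^{2H(1-\eta)}$ almost surely. For small $\eta$, the term $T^{-1/3}\widehat\rho_0$ therefore dominates both $G_n(w)$ and $Q_n(w)$. Hence $\widetilde\theta_n\to0$. ∎

For a real ratio, the functions $\beta_\nu$ must keep their signs over long intervals. This gives a much stronger restriction. Put $K_L=[-e^L,-e^{-L}]$.

**Theorem 5.3.** *Let $0<H_1<H_2\le\frac12$, $x_0\in\mathbb R$ and $L\ge20$. If a real quadratic ratio satisfies (4) uniformly in $\theta\in K_L$ for both $H_1$ and $H_2$, then $\gamma\le60/L^2$.*

*Proof.* We may assume $\gamma>0$. For large $n$ every point of $K_L$ is good. Consider the sets
$$E_\nu=\{\theta\in K_L:\ |\beta_\nu(\theta)|\le\sigma_\nu(Q)\},\qquad\nu=1,2.$$
If $E_\nu$ is nonempty, then $\sigma_\nu(Q)>0$ by Lemma 2.3. In that case (9) shows that $E_\nu$ has diameter at most $C\varepsilon$.

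Put $\ell=0.33L$. The three closed intervals
$$\{-e^{u_0+v}:\ |v|\le\ell\},\qquad u_0\in\{-0.67L,\ 0,\ 0.67L\},$$
are disjoint subsets of $K_L$. For large $n$ each $E_\nu$ meets at most one of them. So one of the three, say $J$, misses both sets. We use its value of $u_0$ below.

On $J$ the real continuous functions $\beta_\nu$ do not vanish, and (8) gives
$$|F_\nu(\theta)|\le C\varepsilon|\beta_\nu(\theta)|,\qquad|\alpha_\nu(\theta)|+\sigma_\nu(G)+\sigma_\nu(Q)\le C|\beta_\nu(\theta)|.\tag{21}$$
Put $b=\max_\nu\min_J|\beta_\nu|>0$. Choosing $\theta_\nu$ at the minima, we may apply Lemma 3.1 with $M=CT^{1/2}b$.

For $k\ge1$ set
$$D=\int_{-\ell}^\ell\bigl(|\beta_1(e^{u_0+v})|+|\beta_2(e^{u_0+v})|\bigr)e^{-kv^2}\,dv\ \ge\ cbk^{-1/2}.$$
We integrate the holomorphic function $\Phi_+(e^{u_0+v})e^{-kv^2}$ around the rectangle $|\operatorname{Re}v|\le\ell$, $0\le\operatorname{Im}v\le\pi$.

*Lower side.* By (10) and (21), $F_\nu(x)=-2x\beta_\nu(x)(1+O(\varepsilon))$ for $-x\in J$. Thus $F_\nu(x)$ is real and has constant sign. By (11), the integral equals $r_1e^{-i\pi H_1}+r_2e^{-i\pi H_2}$, with real $r_\nu$ and $|r_1|+|r_2|\ge cD$. The two exponentials are linearly independent over $\mathbb R$. Hence the integral has modulus at least $cD$.

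*Upper side.* Here $e^{u_0+v}\in J$. By (21), the integral has modulus at most $C\varepsilon e^{k\pi^2}D$.

*Vertical sides.* By Lemma 3.1, these contribute at most $CT^{1/2}b\,e^{-k(\ell^2-\pi^2)}$.

Cauchy's theorem now gives
$$1\le CT^{-\gamma}e^{k\pi^2}+C(kT)^{1/2}e^{-k(\ell^2-\pi^2)}.$$
Take $k=\gamma'\pi^{-2}\log T$ with $0<\gamma'<\gamma$. The first term tends to zero, so the second cannot. This forces $\gamma'(\ell^2-\pi^2)/\pi^2\le\frac12$. Letting $\gamma'\uparrow\gamma$ and using $L\ge20$, we get
$$\gamma\le\frac{\pi^2}{2(\ell^2-\pi^2)}\le\frac{60}{L^2}.\qquad∎$$

The order $L^{-2}$ in this bound is exact.

**Theorem 5.4.** *Let $m>1$ and $L\ge1$. There is a real quadratic ratio in the observations $X_{k/n}$, $0\le k\le\lfloor n^m\rfloor$, whose coefficients depend only on $n,m,L$, with the following property. For every $H\in(0,\frac12]$ and $x_0\in\mathbb R$, relation (4) holds with $\gamma=1/(60L^2)$, uniformly in $\theta\in K_L$. For each $\theta\in K_L$ the error is also $o(T^{-\gamma})$ almost surely.*

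*Proof.* Put $k=\lceil(\log T)/50\rceil$. Let $p(z)$ be the Taylor polynomial of degree $10k$ of $\bigl(4/(1+z)^2\bigr)^k$ at $z=1$, and write
$$\Psi(z)=z^kp(z)=\sum_{j=k}^{11k}a_jz^j.$$
Cauchy's estimate on the circle $|z-1|=\frac32$ bounds the $j$th Taylor coefficient by $16^k(2/3)^j$. Since $16(2/3)^{10}<\frac13$ and $16(4/3)^{10}<e^6$, it follows that
$$\Bigl|\Psi(z)-\Bigl(\frac{4z}{(1+z)^2}\Bigr)^k\Bigr|\le2\cdot3^{-k}\quad\text{if }|z|\le1,\ |z-1|\le1,\qquad\qquad\sum_j|a_j|\le4e^{6k}.\tag{22}$$

Take the weight $w=\operatorname{Re}\sum_ja_jw_{j/L}$ and the estimator $G_n(w)/Q_n(w)$. Then
$$M_w\le4e^{6k+11\pi k/2}\le4e^{24k}\le CT^{1/2-1/50}.\tag{23}$$

We apply Lemma 4.1 with $r=\lceil3L\rceil$ to each $w_{j/L}$. The remainders add up to $O(e^{6k-3\pi k})$. The main terms involve
$$\sum_ja_jW_{j/L}(\zeta)=e^{-\zeta^2/2}\,\Psi(e^{-i\zeta/L}),\qquad\zeta=u-i\pi l,\quad|u|\le L,\quad0\le l<r.$$
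The point $z=e^{-i\zeta/L}$ satisfies $|z|\le1$ and $|\arg z|\le1<\pi/3$, so $|z-1|\le1$. By (22), $\Psi(z)=\cos^{-2k}\bigl(\frac\zeta{2L}\bigr)+O(3^{-k})$. For $l\ge1$,
$$\Bigl|\cos\frac\zeta{2L}\Bigr|^2=\cos^2\frac u{2L}+\sinh^2\frac{\pi l}{2L}\ \ge\ \Bigl(1+\frac{\pi^2}{4L^2}\Bigr)\cos^2\frac u{2L}\ \ge\ e^{1/L^2}\cos^2\frac u{2L}.$$
So the term with $l=0$ dominates. Since $\operatorname{Re}h_0=\sin\pi H>0$, we obtain for $d=0,1$
$$\int_0^\infty w^{(d)}\rho\,dt=\frac{c_H}2x^{d-2H}e^{-u^2/2}\cos^{-2k}\Bigl(\frac u{2L}\Bigr)\Bigl(\sin\pi H+O(e^{-k/L^2})\Bigr).$$

For large $n$, the integral $\int w\rho$ is therefore bounded away from zero on $K_L$, and uniformly on that interval
$$-\frac{\int_0^\infty w'\rho\,dt}{\int_0^\infty w\rho\,dt}=\theta+O\bigl(T^{-1/(50L^2)}\bigr).$$
By Lemma 4.2(ii) and (23), the remaining errors in the numerator and denominator have $L^2$ norms $\lesssim T^{-1/50}$. Chebyshev's inequality gives the uniform statement, and Remark 1 gives the almost sure one. ∎

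**Remark 2.** The proofs of Theorems 5.1 and 5.3 require only the quadratic coefficients to be the same for $H_1$ and $H_2$. The constant and linear terms may depend on $H$. In particular, subtracting a deterministic Itô-type correction from the numerator, even one computed from the true $H$, does not avoid either bound.

**Remark 3.** The lower bounds do not cover coefficients chosen from the data, or further functions of a ratio, such as a root or the real part. We do not decide the endpoint $\gamma=\frac13$, or the best constant in front of $L^{-2}$.

## 6. Auxiliary results

**Lemma 6.1.** *For each integer $d\ge0$, we have $|\rho^{(d)}(t)|\le Ct^{2H-2-d}$ for $t>0$ and $\theta\in K$. Moreover, $\rho(0)=\frac12\Gamma(2H+1)|\theta|^{-2H}$.*

*Proof.* Write
$$\rho(t)=\frac{c_H}\pi\operatorname{Re}\int_0^\infty\frac{e^{i\lambda t}\lambda^{1-2H}}{\theta^2+\lambda^2}\,d\lambda$$
and rotate the contour to the ray $\arg\lambda=\pi/4$. On this ray $|\theta^2+\lambda^2|\ge\theta^2$. Hence
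$$|\rho^{(d)}(t)|\le C\int_0^\infty e^{-st/\sqrt2}s^{d+1-2H}\,ds=Ct^{2H-2-d}.$$
The value of $\rho(0)$ follows from the integral used in Lemma 4.1, with $v=0$. ∎

**Lemma 6.2.** *Let $t=j/n$, with $N$ and $T$ as in Section 4.*

*(i) For $\theta\in K$ and $0\le j\le N$,*
$$\|\widehat\rho_j-\rho(t)\|_2\le C(1+t)^{1/2}T^{-1/2}.$$

*(ii) For $1\le j\le N$, the variable $D_j=N^{-1}\sum_{k=j}^N\bigl(B^H_{k/n}-B^H_{(k-j)/n}\bigr)^2$ satisfies*
$$\|D_j-t^{2H}\|_2\le Ct^{2H}(t/T)^{1/2}.$$

*Proof.* (i) By (6), replacing $X$ by $U$ changes the $k$th product in $\widehat\rho_j$ by at most $Ce^{\theta(k-j)/n}$ in $L^2$. The total change is at most $C/T$.

The resulting sum has mean $(N-j+1)\rho(t)/N$, which differs from $\rho(t)$ by at most $C(1+t)/T$. By Isserlis' formula and the Cauchy–Schwarz inequality, its variance is at most $CN^{-1}\sum_{l\in\mathbb Z}\rho(l/n)^2$. Lemma 6.1 and the bound $|\rho|\le\rho(0)$ show that this is at most $Cn/N=C/T$. Since $t\le T$, the assertion follows.

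(ii) The mean of $D_j$ is $(N-j+1)t^{2H}/N$. Two increments of length $t$, shifted by $l/n$, have covariance at most $Ct^{2H}(1+|l|/j)^{2H-2}$ in absolute value. Isserlis' formula gives $\operatorname{Var}D_j\le Ct^{4H}j/N$, and $j/N=t/T$. ∎

Finally, we verify the statement about the estimator (3) made in the introduction.

**Proposition 6.3.** *Let $\theta<0$, $H\in(0,\frac12)$ and $m>1$. Then, almost surely,*
$$n^{2H-1}\,\widehat\theta_n(m)\to-\frac{|\theta|^{2H}}{\Gamma(2H+1)}.$$

*Proof.* Twice the numerator of (3) equals
$$X_T^2-x_0^2-\sum_{k=0}^{N-1}(X_{(k+1)/n}-X_{k/n})^2.$$
By (1), each increment of $X$ differs from the corresponding increment of $B^H$ by $O(1/n)$ in $L^4$. So the sum, divided by $N$, differs from $D_1$ by $O(n^{-1-H})$ in $L^2$. By Lemma 6.2(ii) and Remark 1, the numerator is almost surely equivalent to $-\frac12Nn^{-2H}$. By Lemma 6.2(i) and Remark 1, the denominator is equivalent to $T\rho(0)$. Lemma 6.1 gives the constant. ∎

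Thus Theorem 5.4 in the arXiv version of [10] does not hold for $\theta<0$. The argument there bounds $\operatorname{Var}\int_0^TX_s\,ds$ from below by $cT^{2H+2}$, and uses a discrete analogue of this bound. By (1), however, $\theta\int_0^TX_s\,ds=X_T-x_0-B^H_T$, so for $\theta<0$ this variance is of order $T^{2H}$.
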